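# A short proof of ergodic primal convergence in dual subgradient schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Larsson, Patriksson and Strömberg proved that the step-length weighted averages of the subproblem solutions in a dual conditional subgradient scheme approach the solution set of a convex program. They assume a compact ground set, a Slater point, bounded normal cone terms, and positive step lengths that are square summable but not summable.

We prove this theorem by summing one standard inequality, for an arbitrary fixed multiplier, and passing to the limit. The proof uses no dual optimal solution, no strong duality, and no bound on the dual iterates. Feasibility can therefore replace the Slater condition, and the step lengths need only tend to zero and have a divergent sum. We also examine the companion theorem on equal weights, which is stated for step lengths between two modified harmonic sequences. Under its original assumptions, we prove it when the two sequences coincide and give a counterexample whenever they differ.

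**Key words.** convex programming – Lagrangean duality – conditional subgradient optimization – ergodic convergence – primal recovery

## 1. Introduction

A subgradient method applied to the Lagrangean dual of a convex program solves one relaxed subproblem per iteration. The subproblem solutions need not approach the primal solution set, but suitable averages of them do. For linear programs this goes back to Shor [15]. Larsson, Patriksson and Strömberg [8, Theorem 1] established it for nonsmooth convex programs over a compact set under the Slater condition. They also allowed each subgradient to be modified by a bounded element of a normal cone. We give a short, self-contained proof of their theorem in its full generality.

### 1.1. Proofs of primal convergence

The earlier arguments known to us are of three main types.

**Approach 1 (Passing through a dual limit).** The proof in [8] starts from the convergence of the dual iterates to an optimal multiplier, established in [7]. It then verifies three optimality conditions in the limit: minimization of the Lagrange function, feasibility, and complementarity. Dual convergence is also the basis of the analyses by Anstreicher and Wolsey [1], for linear programs, and by Gustavsson et al. [6], for more general weights.

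Besides dual convergence, the proof in [8] needs strong duality, the closedness of the subproblem solution map, and a Toeplitz lemma. To obtain complementarity it also shows that the constraint functions with positive multipliers are affine on the subproblem solution set. □

**Approach 2 (Bounding the dual iterates).** For a constant step length, Nedić and Ozdaglar [9] and Neely [10, 11] derive two estimates. One controls the objective value at the average, and the other bounds its constraint violation by the size of the current multiplier. A third step controls that size, using a Slater point in [9] and a Lagrange multiplier in [11]. For asymptotic feasibility alone a sublinear growth estimate suffices, and this needs no constraint qualification [10].

These arguments are elementary, but they treat optimality and feasibility separately and require an estimate of the dual iterates. □

**Approach 3 (Using an accuracy certificate).** Here the Lagrange function at the average is bounded uniformly over a ball of multipliers. This gives a bound on the objective error plus a multiple of the constraint violation. The radius is taken larger than the norm of an optimal multiplier, and strong duality is used to separate the two errors. See Nemirovski et al. [12], Beck [2, Section 8.5], Gladin et al. [5, Proposition 3.1], and the recent survey [4, Section 11.2].

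This is the shortest earlier route that we know, and the closest to ours. Its last step rests on the Lagrange multiplier theorem, and hence on a separation theorem. □

### 1.2. Motivation and outline

Approaches 2 and 3 were designed to give rates of convergence. The theorem of [8] asks only for convergence, and for this much less is needed. We keep the opening estimate of Approach 3, but let the iteration count tend to infinity while the multiplier is held fixed. Every accumulation point $\mathbf{x}$ of the averages then satisfies

$$f(\mathbf{x})+\mathbf{u}^T\mathbf{h}(\mathbf{x})\le f^*\qquad\text{for all }\mathbf{u}\ge\mathbf{0},$$

where $f$ is the objective, $\mathbf{h}(\mathbf{x})\le\mathbf{0}$ are the relaxed constraints, and $f^*$ is the optimal value. This already says that $\mathbf{x}$ is feasible and optimal. The multiplier theorem, the choice of a ball, and the separation of the two errors all drop out.

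The tools are classical. The estimate is the basic inequality of subgradient optimization, also familiar as the regret bound for online gradient methods [16]. Testing an ergodic limit against each fixed point is a device used by Bruck [3] for variational inequalities; see also Nemirovski and Yudin [13] on averaging in saddle point problems. Our contribution is the observation that these two tools alone give the whole of [8, Theorem 1], together with a correction of [8, Theorem 2].

Section 2 describes the program and the method. Section 3.1 contains the entire proof of the main theorem, and Section 3.2 treats the second averaging scheme of [8]. Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries

Let $f,h_1,\dots,h_m:\mathbb{R}^n\to\mathbb{R}$ be convex, and hence continuous. Write $\mathbf{h}=(h_1,\dots,h_m)^T$, and let $X\subset\mathbb{R}^n$ be convex and compact. As in [8], we assume throughout that the program

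$$f^*=\min\{\,f(\mathbf{x})\mid \mathbf{h}(\mathbf{x})\le\mathbf{0},\ \mathbf{x}\in X\,\}\tag{1}$$

is feasible. Its solution set $X^*$ is then nonempty and compact. Norms and distances are Euclidean.

### 2.1. Lagrangean duality

The Lagrange function and the dual function are

$$\mathcal{L}(\mathbf{x},\mathbf{u})=f(\mathbf{x})+\mathbf{u}^T\mathbf{h}(\mathbf{x}),\qquad \theta(\mathbf{u})=\min_{\mathbf{x}\in X}\mathcal{L}(\mathbf{x},\mathbf{u}).$$

For $\mathbf{u}\ge\mathbf{0}$ the function $\mathcal{L}(\cdot,\mathbf{u})$ is convex. Evaluating it at a point of $X^*$ gives weak duality:

$$\theta(\mathbf{u})\le f^*,\qquad\mathbf{u}\ge\mathbf{0}.\tag{2}$$

### 2.2. The dual subgradient scheme

The conditional subgradient method [7, 8] starts from any $\mathbf{u}^0\ge\mathbf{0}$. In iteration $t=0,1,\dots$ it selects a step length $\alpha_t>0$, a point $\mathbf{x}^t\in X$, and a vector $\boldsymbol{\nu}^t\in\mathbb{R}^m$ such that

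$$\mathcal{L}(\mathbf{x}^t,\mathbf{u}^t)=\theta(\mathbf{u}^t),\qquad \boldsymbol{\nu}^t\le\mathbf{0},\qquad(\mathbf{u}^t)^T\boldsymbol{\nu}^t=0,\tag{3}$$

and sets

$$\mathbf{u}^{t+1}=\big[\mathbf{u}^t+\alpha_t\big(\mathbf{h}(\mathbf{x}^t)-\boldsymbol{\nu}^t\big)\big]_+ .\tag{4}$$

Here $[\cdot]_+$ replaces negative components by zero. The conditions on $\boldsymbol{\nu}^t$ say that it lies in the normal cone to $\mathbb{R}^m_+$ at $\mathbf{u}^t$. The choice $\boldsymbol{\nu}^t=\mathbf{0}$ gives the ordinary subgradient method.

The main theorem of [8] assumes that $\{\boldsymbol{\nu}^t\}$ is bounded, that

$$\sum_{t=0}^\infty\alpha_t=\infty,\qquad\sum_{t=0}^\infty\alpha_t^2<\infty,\tag{5}$$

and that the following condition holds. We do not use this condition until Section 3.2.

**Assumption 1 (Slater point).** *There is a point $\check{\mathbf{x}}\in X$ with $h_i(\check{\mathbf{x}})<0$ for all $i$.*

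## 3. Ergodic primal convergence

### 3.1. Weights proportional to the step lengths

For $t\ge1$ define

$$A_t=\sum_{s=0}^{t-1}\alpha_s,\qquad B_t=\sum_{s=0}^{t-1}\alpha_s^2,\qquad\bar{\mathbf{x}}^t=\frac1{A_t}\sum_{s=0}^{t-1}\alpha_s\mathbf{x}^s\in X.$$

The conditions (5) give $A_t\to\infty$ and $B_t/A_t\to0$, so the following statement contains [8, Theorem 1].

**Theorem 1 (Convergence of the weighted averages).** *Apply the method (3)–(4) to the feasible program (1). Suppose that $\{\boldsymbol{\nu}^t\}$ is bounded, $A_t\to\infty$, and $B_t/A_t\to0$. Then*

$$\operatorname{dist}(\bar{\mathbf{x}}^t,X^*)\to0.$$

*Proof.* Since $X$ is compact and $\{\boldsymbol{\nu}^t\}$ is bounded, $G=\sup_s\|\mathbf{h}(\mathbf{x}^s)-\boldsymbol{\nu}^s\|$ is finite. Fix any $\mathbf{u}\ge\mathbf{0}$. The map $[\cdot]_+$ does not increase the distance to $\mathbf{u}$, so

$$\begin{aligned}\|\mathbf{u}^{s+1}-\mathbf{u}\|^2-\|\mathbf{u}^s-\mathbf{u}\|^2&\le2\alpha_s(\mathbf{u}^s-\mathbf{u})^T\big(\mathbf{h}(\mathbf{x}^s)-\boldsymbol{\nu}^s\big)+G^2\alpha_s^2\\&\le2\alpha_s\big(\theta(\mathbf{u}^s)-\mathcal{L}(\mathbf{x}^s,\mathbf{u})\big)+G^2\alpha_s^2,\end{aligned}\tag{6}$$

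where the second line uses (3) and $\mathbf{u}^T\boldsymbol{\nu}^s\le0$. Sum over $s<t$ and drop the nonnegative term $\|\mathbf{u}^t-\mathbf{u}\|^2$. By convexity and (2),

$$\mathcal{L}(\bar{\mathbf{x}}^t,\mathbf{u})\le\frac1{A_t}\sum_{s=0}^{t-1}\alpha_s\mathcal{L}(\mathbf{x}^s,\mathbf{u})\le f^*+\frac{\|\mathbf{u}^0-\mathbf{u}\|^2+G^2B_t}{2A_t}.\tag{7}$$

The last fraction tends to zero. Hence every accumulation point $\mathbf{x}\in X$ of $\{\bar{\mathbf{x}}^t\}$ satisfies

$$f(\mathbf{x})+\mathbf{u}^T\mathbf{h}(\mathbf{x})\le f^*\qquad\text{for all }\mathbf{u}\ge\mathbf{0}.\tag{8}$$

Taking $\mathbf{u}=\mathbf{0}$ gives $f(\mathbf{x})\le f^*$, and letting a single component $u_i$ tend to infinity gives $h_i(\mathbf{x})\le0$. Thus $\mathbf{x}\in X^*$. Since $\{\bar{\mathbf{x}}^t\}$ lies in the compact set $X$, the theorem follows. □

**Remark 1 (Step lengths).** The step length hypotheses hold whenever $\alpha_t\to0$ and $A_t\to\infty$. Indeed, if $\alpha_s\le\varepsilon$ for all $s\ge r$, then $B_t\le B_r+\varepsilon A_t$ for all $t\ge r$. For instance, $\alpha_t=(t+1)^{-1/2}$ is admissible, although it violates (5).

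**Remark 2 (Absence of a duality gap).** Let $\theta^*=\sup_{\mathbf{u}\ge\mathbf{0}}\theta(\mathbf{u})$. If we use $\theta(\mathbf{u}^s)\le\theta^*$ in place of (2), then (7) and (8) hold with $\theta^*$ in place of $f^*$. This produces a feasible $\mathbf{x}$ with $f(\mathbf{x})\le\theta^*$. The equality $f^*=\theta^*$, which is an input to Approaches 1 and 3, is thus a by-product of the proof.

### 3.2. Modified harmonic step lengths and equal weights

The second scheme of [8] combines the step lengths

$$\frac{\mu}{b+t}\le\alpha_t\le\frac{M}{b+t},\qquad b>0,\quad0<\mu\le M<\infty,\tag{9}$$

with the plain averages $\hat{\mathbf{x}}^t=t^{-1}\sum_{s=0}^{t-1}\mathbf{x}^s$. Theorem 2 of [8] asserts that $\operatorname{dist}(\hat{\mathbf{x}}^t,X^*)\to0$ if Assumption 1 holds and $\{\boldsymbol{\nu}^t\}$ is bounded. That assertion is false when $\mu<M$, as Section 4.2 shows. Here we prove it for $\mu=M$, and give weights that work throughout the range (9).

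For this scheme we do use dual convergence. The result is known [7, Theorem 2.7], and we include the standard argument for completeness.

**Lemma 1 (Convergence of the dual iterates).** *Suppose that Assumption 1 and (5) hold and that $\{\boldsymbol{\nu}^t\}$ is bounded. Then the sequence $\{\mathbf{u}^t\}$ generated by (3)–(4) converges.*

*Proof.* The function $\theta$ is continuous, being a minimum of affine functions with bounded slopes. By Assumption 1, $\theta(\mathbf{u})\le\mathcal{L}(\check{\mathbf{x}},\mathbf{u})\to-\infty$ as $\|\mathbf{u}\|\to\infty$ in $\mathbb{R}^m_+$. Hence the set $U^*$ of maximizers of $\theta$ over $\mathbb{R}^m_+$ is nonempty. For $\mathbf{u}\in U^*$ we have $\mathcal{L}(\mathbf{x}^s,\mathbf{u})\ge\theta^*$, so (6) gives, for $r<t$,

$$\|\mathbf{u}^t-\mathbf{u}\|^2+2\sum_{s=r}^{t-1}\alpha_s\big(\theta^*-\theta(\mathbf{u}^s)\big)\le\|\mathbf{u}^r-\mathbf{u}\|^2+G^2\sum_{s=r}^\infty\alpha_s^2.\tag{10}$$

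All terms on the left are nonnegative. With $r=0$ we find that $\{\mathbf{u}^t\}$ is bounded and, since $\sum_s\alpha_s=\infty$, that $\limsup_s\theta(\mathbf{u}^s)=\theta^*$. Some subsequence therefore converges to a point $\mathbf{u}^\infty\in U^*$. For $\mathbf{u}=\mathbf{u}^\infty$, the right side of (10) tends to zero as $r$ runs through this subsequence. Hence $\mathbf{u}^t\to\mathbf{u}^\infty$. □

Define

$$w_s=(b+s)\alpha_s\in[\mu,M],\qquad W_t=\sum_{s=0}^{t-1}w_s,\qquad\tilde{\mathbf{x}}^t=\frac1{W_t}\sum_{s=0}^{t-1}w_s\mathbf{x}^s.$$

The ratio $w_s/\alpha_s$ increases with $s$. Weights of this kind are studied by Sherali and Choi [14] and in [6].

**Theorem 2 (Convergence under modified harmonic step lengths).** *Suppose that Assumption 1 holds, and apply the method (3)–(4) with step lengths satisfying (9) and with $\{\boldsymbol{\nu}^t\}$ bounded. Then $\operatorname{dist}(\tilde{\mathbf{x}}^t,X^*)\to0$. If in addition $\{w_t\}$ converges, in particular if $\mu=M$, then $\operatorname{dist}(\hat{\mathbf{x}}^t,X^*)\to0$.*

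*Proof.* Fix $\mathbf{u}\ge\mathbf{0}$ and put

$$e_s=\|\mathbf{u}^s-\mathbf{u}\|^2-\|\mathbf{u}^{s+1}-\mathbf{u}\|^2+G^2\alpha_s^2.$$

Since (9) implies (5), Lemma 1 shows that the partial sums $E_t=\sum_{s<t}e_s$ converge. By (6) and (2), $2\alpha_s(\mathcal{L}(\mathbf{x}^s,\mathbf{u})-f^*)\le e_s$. Multiply by $b+s$, sum, and use convexity:

$$2W_t\big(\mathcal{L}(\tilde{\mathbf{x}}^t,\mathbf{u})-f^*\big)\le\sum_{s=0}^{t-1}(b+s)e_s=bE_t+t\Big(E_t-\frac1t\sum_{r=1}^tE_r\Big).$$

The right side is $o(t)$, because a convergent sequence and its arithmetic means have the same limit (this is Kronecker's lemma). As $W_t\ge\mu t$, every accumulation point of $\{\tilde{\mathbf{x}}^t\}$ satisfies (8). The first claim follows as in Theorem 1.

Now suppose that $w_t\to w$, so that $W_t/t\to w\ge\mu>0$. Since $X$ is bounded,

$$\frac{W_t}{t}\,\tilde{\mathbf{x}}^t-w\,\hat{\mathbf{x}}^t=\frac1t\sum_{s=0}^{t-1}(w_s-w)\mathbf{x}^s\to\mathbf{0}.$$

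Hence $\tilde{\mathbf{x}}^t-\hat{\mathbf{x}}^t\to\mathbf{0}$, which gives the second claim. □

## 4. Application to two scalar programs

In both examples $n=m=1$, $X=[-1,1]$, and $\nu^t=0$ for all $t$.

### 4.1. A program without an optimal multiplier

Let $f(x)=x$ and $h(x)=x^2$, so that $X^*=\{0\}$ and $f^*=0$. Here $\theta(u)<0$ for all $u\ge0$, and $\theta(u)=-1/(4u)$ for $u\ge1/2$. The dual supremum is therefore not attained. Starting from $u^0=1$, the method gives

$$x^t=-\frac1{2u^t},\qquad u^{t+1}=u^t+\frac{\alpha_t}{4(u^t)^2}.$$

Under (5), the increasing sequence $\{u^t\}$ is unbounded, since otherwise its increments would have a divergent sum. There is thus no dual limit, no uniform bound on the dual iterates, and no optimal multiplier. The proof of Theorem 1 applies unchanged.

### 4.2. A program on which equal weights fail

Let $f(x)=-x$ and $h(x)=x$. Then $X^*=\{0\}$, Assumption 1 holds with $\check x=-1$, and $\mathcal{L}(x,u)=(u-1)x$.

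**Proposition 1 (Failure of equal weights).** *For this program, let $b>0$, $0<\mu<M$, and $u^0\ge0$, and choose*

$$(x^t,\alpha_t)=\begin{cases}\big(1,\ M/(b+t)\big),&u^t\le1,\\ \big(-1,\ \mu/(b+t)\big),&u^t>1.\end{cases}$$

*Then (3) and (9) hold, but*

$$\hat x^t\to-\frac{M-\mu}{M+\mu}\notin X^*.$$

*Proof.* Conditions (3) and (9) are immediate. In both cases $2w_sx^s=(M+\mu)x^s+(M-\mu)$. Averaging over $s<t$ gives

$$\frac{2W_t}{t}\,\tilde x^t=(M+\mu)\hat x^t+(M-\mu).$$

The left side tends to zero, because $W_t\le Mt$ and $\tilde x^t\to0$ by Theorem 2. □

The failure also occurs with step lengths fixed in advance. Take $u^0=1$, $\alpha_{3k}=2/(k+1)$, and $\alpha_{3k+1}=\alpha_{3k+2}=1/(k+1)$. These step lengths satisfy (9) with $b=\mu=3$ and $M=6$. With $x^t$ chosen as above, $u^{3k}=1$ for all $k$, and the subproblem solutions repeat the pattern $1,-1,-1$. Thus $\hat x^t\to-1/3$.

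**Remark 3 (The step that fails in the published proof).** Just before formula (23) of [8], the vector $\alpha_s^{-1}(\mathbf{u}^{s+1}-\mathbf{u}^s)$ is bounded above by $\mu^{-1}(b+s)(\mathbf{u}^{s+1}-\mathbf{u}^s)$. If $\alpha_s>\mu/(b+s)$, this inequality is reversed in every component in which the multiplier decreases. Theorem 1 of [8] does not depend on that step.

## 5. Conclusions and further research

The main theorem of [8] follows from weak duality, one telescoping sum, convexity, and compactness. It holds for every feasible program (1), provided that the normal cone terms are bounded, $A_t\to\infty$, and $B_t/A_t\to0$. Like the original proof, ours gives no rate for the distance to the solution set.

For equal weights, the range (9) is not sufficient. Under the Slater condition and with bounded normal cone terms, it becomes sufficient when $(b+t)\alpha_t$ converges. Our proof of this still uses dual convergence, and it would be interesting to find an argument for it as direct as that of Theorem 1.

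## References

1. Anstreicher, K.M., Wolsey, L.A. (2009): Two "well-known" properties of subgradient optimization. Math. Program. **120**, 213–220
2. Beck, A. (2017): First-Order Methods in Optimization. SIAM, Philadelphia, PA
3. Bruck, R.E. (1977): On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space. J. Math. Anal. Appl. **61**, 159–164
4. Gasnikov, A.V., Gornov, A.Yu., Dvinskikh, D.M., Dorn, Yu.V., Kamzolov, D.I., Maximov, Yu.V., Matyukhin, V.V., Hildebrand, R.F. (2026): How to look inside the black box: A survey of Yu. E. Nesterov's contributions. arXiv:2611.07114
5. Gladin, E., Gasnikov, A., Dvurechensky, P. (2023): Accuracy certificates for convex minimization with inexact oracle. arXiv:2310.00523
6. Gustavsson, E., Patriksson, M., Strömberg, A.-B. (2015): Primal convergence from dual subgradient methods for convex optimization. Math. Program. **150**, 365–390
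7. Larsson, T., Patriksson, M., Strömberg, A.-B. (1996): Conditional subgradient optimization – Theory and applications. Eur. J. Oper. Res. **88**, 382–403
8. Larsson, T., Patriksson, M., Strömberg, A.-B. (1999): Ergodic, primal convergence in dual subgradient schemes for convex programming. Math. Program. **86**, 283–312
9. Nedić, A., Ozdaglar, A. (2009): Approximate primal solutions and rate analysis for dual subgradient methods. SIAM J. Optim. **19**, 1757–1780
10. Neely, M.J. (2010): Stochastic Network Optimization with Application to Communication and Queueing Systems. Morgan & Claypool, San Rafael, CA
11. Neely, M.J. (2014): A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs. arXiv:1412.0791
12. Nemirovski, A., Onn, S., Rothblum, U.G. (2010): Accuracy certificates for computational problems with convex structure. Math. Oper. Res. **35**, 52–78
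13. Nemirovski, A.S., Yudin, D.B. (1978): Cesari convergence of the gradient method of approximating saddle points of convex-concave functions. Dokl. Akad. Nauk SSSR **239**, 1056–1059
14. Sherali, H.D., Choi, G. (1996): Recovery of primal solutions when using subgradient optimization methods to solve Lagrangian duals of linear programs. Oper. Res. Lett. **19**, 105–113
15. Shor, N.Z. (1985): Minimization Methods for Non-Differentiable Functions. Springer, Berlin
16. Zinkevich, M. (2003): Online convex programming and generalized infinitesimal gradient ascent. In: Proceedings of the 20th International Conference on Machine Learning, pp. 928–936
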